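# Sample Complexity of Functional Multi-Reference Alignment: A Trichotomy for Noise with Monotone Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the sample complexity of functional multi-reference alignment (MRA) grows with the noise level $\sigma$. The signal is compactly supported in $\mathbb R^d$, with Fourier modulus comparable to $(1+|\omega|)^{-\beta}$, $\beta>d$. The noise is stationary and Gaussian, with a known, positive, radially nonincreasing spectral density satisfying a mild decay condition. Al-Ghattas, Little, Sanz-Alonso, and Sweeney showed that order $\sigma^4$ observations suffice. For continuous observations and a fixed small accuracy in supremum norm, we prove that the minimax sample complexity has order $\sigma^4$, $\sigma^2$, or $1$, and that two explicit integral tests decide which. For Matérn noise of smoothness $\nu$, the order is $\sigma^4$ if and only if $\beta>\nu+3d/4$. For squared-exponential noise it is $1$. For Matérn noise with $\beta<\nu+3d/4$, observed on a sufficiently fine grid, we determine the sample complexity up to a logarithm. Every exponent strictly between $2$ and $4$ occurs in that setting.

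## 1. Introduction

### 1.1. Aim

This paper studies the limits of recovery in the functional MRA model of Al-Ghattas, Little, Sanz-Alonso, and Sweeney [3]:
$$y_n(t)=f(t-\zeta_n)+\eta_n(t),\qquad t\in[-1,1]^d,\quad 1\le n\le N. \tag{1.1}$$
The signal $f$ has compact support, the shifts $\zeta_n$ have an unknown centered law, and the $\eta_n$ are Gaussian processes with known covariance.

Assuming $|f^{\rm ft}(\omega)|\asymp(1+|\omega|)^{-\beta}$ with $\beta>d$, the paper [3] recovers $f$ from second moments through Kotlarski's formula. For squared-exponential noise with variance $\sigma^2$, its error bound is $(\sigma^2/\sqrt N)^{(\beta-d)/(3\beta+1)}$, so $N\gtrsim\sigma^4$ observations suffice. For a small lengthscale $\lambda$, $N\gtrsim\log\lambda^{-d}$ observations suffice [3, Corollaries 3.9 and 3.10]. Similar conclusions are noted for Matérn noise, and no lower bounds are given. We ask when these sample sizes are necessary, and what replaces them when they are not.

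### 1.2. Noise spectrum and sample complexity

Let the noise have spectral density $\sigma^2S$, where $S$ is positive, radially nonincreasing, and $O(|\omega|^{-d-\delta})$ for some $\delta>0$. Writing $S(r)$ for its value at radius $r$, define
$$\mathcal I(S):=\int_{\mathbb R^d}\frac{(1+|\omega|)^{-4\beta}}{S(\omega)^2}\,d\omega,\qquad \mathcal K(S):=\int_1^\infty\log\frac{S(0)}{S(r)}\,\frac{dr}{r^2}. \tag{1.2}$$
For the signal class of [3], continuous observations, and a fixed small accuracy, we prove the following.

| Condition | Sample complexity | Exact recovery |
|---|---|---|
| $\mathcal I<\infty$ | $\sigma^4$ | The relative shifts cannot be recovered exactly |
| $\mathcal I=\infty$, $\mathcal K<\infty$ | $\sigma^2$ | Two observations determine their relative shift |
| $\mathcal K=\infty$ | $1$ | One observation determines $f$ up to translation |

The main difficulty is the first lower bound. Finiteness of $\mathcal I$ does not place the signal in the Cameron–Martin space of the noise. For Matérn noise with $\nu+3d/4<\beta\le\nu+d$, no signal in the class belongs to that space. The likelihood ratios used in the usual moment-matching arguments then do not exist. We overcome this by constructing compactly supported signals whose Fourier transforms have random phases and no zeros.

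### 1.3. Recovery guarantees and lower bounds for MRA

In discrete MRA with white noise, the high-noise sample complexity for generic signals is $\sigma^6$ under uniform shifts [4, 14] and $\sigma^4$ under aperiodic shifts [1]. These results keep the signal length fixed.

Closest to our work are [15] and [5]. They let the signal length grow, with white noise and uniform cyclic shifts, and find that the shifts cause little loss once the signal energy exceeds the noise variance by a logarithmic factor. The transitions found here do not depend on the noise level. The first is governed by the square of the spectral signal-to-noise ratio rather than by the energy. The recent paper [12] extends the approach of [3] to multi-target detection with stationary noise and proves upper bounds. We are not aware of earlier matching bounds for (1.1) in terms of the noise spectrum.

Several of our ingredients are classical.

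- Squared spectral ratios appear in the theory of singular detection and equivalence of Gaussian measures [16, 6]. They also appear in Cramér–Rao bounds for aligning Gaussian images [2].
- Our frequency weights are a dyadic version of the Eckart filter used in time-delay estimation [8].
- The lower bound uses Ingster's second-moment method [7].
- The role of $\mathcal K$ comes from theorems of Paley–Wiener and Beurling [9]. The third regime is a direct application of that theory.

### 1.4. Outline and main contributions

- Section 2 fixes the setting and gives an alignment algorithm. For monotone spectra, exact alignment is possible if and only if $\mathcal I=\infty$ (Theorem 2.3).
- Section 3 shows that order $1/\mathcal I$ observations are necessary, without assuming monotonicity (Theorem 3.2). It then establishes the trichotomy (Theorem 3.5), parametric rates in the last two regimes when $\beta>d+1$ (Corollary 3.6), and the sharp dependence on $\sigma$ and $\lambda$ for Matérn and squared-exponential noise (Corollary 3.7).
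- Section 4 treats Matérn noise with $\beta<\nu+3d/4$ observed on a grid (Theorem 4.1).

## 2. MRA: functional setting and alignment algorithm

### 2.1. Problem setting

Let $Q:=[-\frac12,\frac12]^d$, $D:=[-1,1]^d$, and $D_r:=[-1+r,1-r]^d$. We write $\langle\omega\rangle:=1+|\omega|$, $T_uf:=f(\cdot-u)$, and $f^{\rm ft}(\omega):=\int f(t)e^{-i\omega\cdot t}dt$. In (1.1), all shifts and noise processes are independent, and $\bar\zeta:=N^{-1}\sum_n\zeta_n$.

**Assumption 2.1 (Signals and shifts).** Fix $\beta>d$ and $L\ge L_0$, where $L_0=L_0(d,\beta)$ is sufficiently large.

1. The signal belongs to the class $\mathcal F$ of continuous $f:\mathbb R^d\to\mathbb R$ supported in $Q$ such that $f^{\rm ft}(0)=1$ and $L^{-1}\langle\omega\rangle^{-\beta}\le|f^{\rm ft}(\omega)|\le L\langle\omega\rangle^{-\beta}$.
2. The shift density $p$ belongs to the class $\mathcal P$ of centered densities on $Q$ bounded by $L$.

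These are the conditions of [3, Assumptions 3.1 and 3.3], together with a bound on $p$ that is needed only in Section 4. They imply $\|f\|_\infty\asymp1$ and, by Fourier inversion,
$$\|T_uf-f\|_\infty\le C|u|^\kappa, \tag{2.1}$$
where $\kappa:=1$ if $\beta>d+1$ and $\kappa:=(\beta-d)/2$ otherwise.

**Assumption 2.2 (Noise).** The noise is the restriction to $D$ of a centered stationary Gaussian process with covariance $(2\pi)^{-d}\int e^{i\omega\cdot(t-t')}S(\omega)\,d\omega$. The density $S$ is known and even, and $0<S(\omega)\le C\langle\omega\rangle^{-d-\delta}$ for some $C,\delta>0$.

Both assumptions hold throughout. The decay condition gives continuous sample paths. We call $S$ *monotone* if it is a nonincreasing function of $|\omega|$.

The *sample complexity* $N^*(\varepsilon,S)$ is the least $N\ge1$ for which some estimator, possibly randomized, satisfies
$$\sup_{f\in\mathcal F,\ p\in\mathcal P}\mathbb P\big(\|\hat f-f\|_\infty>\varepsilon\big)\le\tfrac14 .$$
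Errors are measured on $D$. The *minimax risk* is $\mathcal R_N(S):=\inf_{\hat f}\sup_{f,p}\mathbb E\|\hat f-f\|_\infty$. Both quantities are nondecreasing in $S$, because an estimator can add independent noise to its data.

We fix a smooth even probability density $\phi$ supported in $\{|t|\le\frac18\}$ with $\phi(0)>0$, and put $\phi_\tau:=\tau^{-d}\phi(\cdot/\tau)$.

### 2.2. Alignment algorithm

The lower bound on $|f^{\rm ft}|$ is imposed in [3] to control a denominator. It also forces the signal to carry energy at every scale. We locate the center of that energy in each observation.

Let $S$ be monotone with $\mathcal I(S)=\infty$, and put $I_j:=2^{j(d-4\beta)}S(2^j)^{-2}$. The shell $2^{j-1}\le|\omega|\le2^j$ contributes at most $CI_j$ to $\mathcal I(S)$, so $\sum_jI_j=\infty$. Fix a nonzero real Schwartz function $\psi$ with $\psi^{\rm ft}$ supported in $\{1<|\omega|<2\}$, and let $\psi_j:=2^{jd}\psi(2^j\cdot)$.

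**Algorithm 2.1 (Alignment by energy centroids).**

1. **Input:** Data $\{y_n\}$, spectral density $S$, exponent $\beta$, and level $k\ge1$.
2. **Build the filter:** Choose $k'$ with $B:=\sum_{j=k}^{k'}I_j\ge2^k$. Set $r:=2^{-k/2}$ and
$$H:=\sum_{j=k}^{k'}\big(2^{j(2\beta-d)}I_j/B\big)^{1/2}\psi_j,\qquad h:=H\,\mathbf 1_{\{|t|\le r\}}.$$
3. **Compute energy moments:** With $v:=(2\pi)^{-d}\int|h^{\rm ft}|^2S$, set
$$E_n:=\int_{D_r}\big[(h*y_n)^2-v\big]dt,\qquad A_n:=\int_{D_r}t\,\big[(h*y_n)^2-v\big]dt.$$
4. **Output:** $\hat\Delta_n^{(k)}:=(A_n-A_1)/E_1$.

This ratio is an analogue of the logarithmic derivative in Kotlarski's formula, with the average over observations replaced by an average over frequencies.

### 2.3. Identifiability of the relative shifts

**Theorem 2.3 (Exact alignment).** *Let $S$ be monotone and $N\ge2$.*

*(a) If $\mathcal I(S)=\infty$, then $\hat\Delta^{(k)}_n\to\zeta_n-\zeta_1$ almost surely as $k\to\infty$, for all $f\in\mathcal F$ and $p\in\mathcal P$.*

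*(b) If $\mathcal I(S)<\infty$, no estimator equals $\zeta_2-\zeta_1$ almost surely for all $f\in\mathcal F$ and $p\in\mathcal P$.*

*Proof.* We prove (a) here and (b) in Supplementary Material A.2. For $j\ge k$ we have $2^jr\ge2^{j/2}$, so
$$\|h-H\|_{1}\le\sum_{j\ge k}2^{j\beta}\int_{|t|>2^{j/2}}|\psi|\le C2^{-k}.$$
The functions $\psi_j^{\rm ft}$ have disjoint supports, and $\|\psi_j*f\|_2^2\asymp2^{j(d-2\beta)}$. Hence $\|H*f\|_2^2\asymp\sum_j I_j/B=1$. It follows that $F:=h*f$ satisfies $\|F\|_2\asymp1$ for large $k$. Since $S\le S(2^j)$ on the support of $\psi_j^{\rm ft}$, we also have
$$\int|h^{\rm ft}|^4S^2\le C\sum_{j=k}^{k'}\frac{I_j^2}{B^2}\cdot\frac1{I_j}+C2^{-4k}\int S^2\le C2^{-k}.$$
Let $\Gamma$ be the covariance operator of $h*\eta_n$ on $L^2(D_r)$. Plancherel's identity gives $\|\Gamma\|_{\rm op}^2\le\|\Gamma\|_{\rm HS}^2\le C2^{-k}$.

Condition on the shifts. The variances of $E_n$ and of each coordinate of $A_n$ are at most
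$$4\|\Gamma\|_{\rm op}\|F\|_2^2+2\|\Gamma\|_{\rm HS}^2\le C2^{-k/2}.$$
This is summable in $k$, so their deviations from their means tend to zero almost surely.

Almost surely $\zeta_n$ lies in the interior of $Q$. Then $T_{\zeta_n}F$ is supported in $D_r$ for large $k$, and the means of $E_n$ and $A_n$ are $\|F\|_2^2$ and $\zeta_n\|F\|_2^2+\int tF^2$. The unknown term $\int tF^2$ cancels in $A_n-A_1$. ∎

## 3. Theoretical guarantees

We state lower bounds in Subsection 3.1 and upper bounds in Subsection 3.2, and combine them in Subsection 3.3. Lemma 3.1 and Propositions 3.3 and 3.4 are proved in Supplementary Material A.

### 3.1. Lower bounds

The following lemma provides signals whose Fourier modulus is nearly deterministic, but whose high-frequency part is sub-Gaussian when tested against a fixed function.

**Lemma 3.1 (Signals with random phases).** *There are $R,C\ge1$, depending only on $d$ and $\beta$, with the following property. For each $N\ge1$ there is a random real continuous function $g$, supported in $\{|t|\le\frac18\}$, with $g^{\rm ft}(0)=1$ and mean $\bar g$, such that:*

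*(i) $0.95\le\langle\omega/R\rangle^{\beta}|g^{\rm ft}(\omega)|\le1.05$ for all $\omega$;*

*(ii) $|\bar g^{\rm ft}(\omega)|\le C\langle\omega\rangle^{-\beta}\min\{1,N\langle\omega\rangle^{-d}\}$ and $|g^{\rm ft}(\omega)-\bar g^{\rm ft}(\omega)|\le CN^{-1}\langle\omega\rangle^{d-\beta}$ for all $\omega$;*

*(iii) for every compactly supported $u\in L^2(\mathbb R^d;\mathbb C)$,*
$$\mathbb E\exp\Big(\operatorname{Re}\int(g^{\rm ft}-\bar g^{\rm ft})\langle\omega\rangle^\beta u\,d\omega\Big)\le\exp\big(C\|u\|_2^2\big).$$

We use the Cameron–Martin inner product $(u,v)_S:=(2\pi)^{-d}\int u^{\rm ft}\overline{v^{\rm ft}}/S$. If $\|u\|_S<\infty$, the law of $u+\eta$ on $\mathbb R^d$ has a density $\mathcal L_u$ with respect to the law of $\eta$. Two such densities satisfy $\mathbb E\,\mathcal L_u\mathcal L_v=e^{(u,v)_S}$.

**Theorem 3.2 (General lower bound).** *There are $\varepsilon_0,c>0$, depending only on $d$ and $\beta$, such that every $S$ satisfying Assumption 2.2 obeys*
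$$N^*(\varepsilon_0,S)\ge c/\mathcal I(S).$$

*Proof.* Write $\mathcal I=\mathcal I(S)$ and $s:=\langle\omega\rangle^{-2\beta}/S$, so that $\|s\|_2^2=\mathcal I$. Suppose that $N\mathcal I\le c$, with $c$ small. Constants in this proof depend only on $d$ and $\beta$.

**(I) Two priors.** Let $g$ be as in Lemma 3.1, let $\mu:=\frac34\delta_0+\frac14\phi$, and set
$$(f_0,p_0):=(g,\ \mu*\phi),\qquad(f_1,p_1):=(g*\mu,\ \phi).$$
Since $\frac12\le|\mu^{\rm ft}|\le1$, both pairs lie in $\mathcal F\times\mathcal P$. Properties (ii) and (iii) of the lemma hold for both $f_i$. Writing $\bar f_i:=\mathbb Ef_i$, we have
$$\bar f_0*p_0=\bar f_1*p_1=:f_*.$$

Fix $\omega_0$ with $|\phi^{\rm ft}(\omega_0)|\le\frac15$ and put $a_0:=\langle\omega_0/R\rangle^{-\beta}$. Every realization satisfies $|f_0^{\rm ft}(\omega_0)|\ge0.95a_0$ and $|f_1^{\rm ft}(\omega_0)|\le0.84a_0$. Since $Q$ has volume one, the two families of signals are at distance at least $a_0/10$ in supremum norm.

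Take $\varepsilon_0:=a_0/30$, and let $\mathbb P_i$ be the law of the data under the $i$-th prior. An estimator meeting the definition of $N^*(\varepsilon_0,S)$ would force $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge\frac12$. We show that this distance is at most $\frac1{10}$.

**(II) Truncation.** Let $\Pi$ be the projection onto frequencies $|\omega|\le\Omega$, and write $(u,v):=(\Pi u,\Pi v)_S$. This is finite for all the functions below, because $s$ is locally integrable.

Let $\mathbb P_i^\Omega$ be the law of $(T_{\zeta_n}\Pi f_i+\eta_n)_{n\le N}$ on $\mathbb R^d$, and let $\mathbb Q^\Omega$ be the law of $(\Pi f_*+\eta_n)_{n\le N}$. Fix $i$ and drop it from the notation. With primes denoting independent copies,
$$1+\chi^2(\mathbb P^\Omega\,\|\,\mathbb Q^\Omega)=\mathbb E_{f,f'}\big(\mathbb E_{\zeta,\zeta'}e^W\big)^N,$$
where
$$W:=(T_\zeta f-f_*,\,v),\qquad v:=T_{\zeta'}f'-f_*.$$
Note that $|v^{\rm ft}|\le C\langle\omega\rangle^{-\beta}$.

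**(III) Averaging over the shifts.** By Lemma 3.1(ii) and the smoothness of $p$,
$$|\mathbb E_{\zeta,\zeta'}W|=\big|\big((f-\bar f)*p,\,(f'-\bar f)*p\big)\big|\le\frac C{N^2}\int s\,\langle\omega\rangle^{2d}|p^{\rm ft}|^2\le\frac{C\sqrt{\mathcal I}}{N^2}.$$
If $|u^{\rm ft}|\le C\langle\omega\rangle^{-\beta}$, Plancherel's identity gives
$$\mathbb E_\zeta(T_\zeta u,v)^2\le\|p\|_\infty\int(T_zu,v)^2dz\le C\mathcal I.$$
Since $W=(T_\zeta f,v)-\mathbb E_\zeta(T_\zeta\bar f,v)$, we obtain $\mathbb E_{\zeta,\zeta'}W^2\le C\mathcal I$.

Now use $e^W\le1+W+W^2+e^W\mathbf 1_{\{W>1\}}$. For all $f$ and $f'$,
$$\mathbb E_{\zeta,\zeta'}e^W\le\big(1+C\mathcal I+CN^{-2}\sqrt{\mathcal I}\big)(1+V),\qquad V:=\mathbb E_{\zeta,\zeta'}\,e^W\mathbf 1_{\{W>1\}}. \tag{3.1}$$

**(IV) Averaging over the phases.** Fix $\zeta,\zeta',f'$ and write
$$W=(T_\zeta(f-\bar f),v)+(T_\zeta\bar f-f_*,v).$$
By Lemma 3.1(ii) and Cauchy–Schwarz, the second term has modulus at most
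$$C\int s\min\{1,N\langle\omega\rangle^{-d}\}\le C\sqrt{N\mathcal I}, \tag{3.2}$$
which is at most $\frac12$ for small $c$. For $\ell>0$, Lemma 3.1(iii) applies to $\ell$ times the first term, with $|u|\le C\ell s$. Therefore
$$\mathbb E_fe^{\ell W}\le\exp(\ell/2+C\ell^2\mathcal I).$$
By Jensen's inequality,
$$(1+V)^N\le1+2^N\,\mathbb E_{\zeta,\zeta'}e^{NW}\mathbf 1_{\{W>1\}}\le1+2^Ne^{-15N}\,\mathbb E_{\zeta,\zeta'}e^{16NW}.$$
Taking $\ell=16N$, we find for small $c$ that
$$\mathbb E_{f,f'}(1+V)^N\le1+2^N\exp(-7N+CN^2\mathcal I)\le1+e^{-6}.$$

**(V) Conclusion.** Together with (3.1), this gives
$$1+\chi^2(\mathbb P_i^\Omega\,\|\,\mathbb Q^\Omega)\le e^{C(c+\sqrt c)}(1+e^{-6})\le1.01,\qquad i=0,1.$$
Hence $\mathrm{TV}(\mathbb P_0^\Omega,\mathbb P_1^\Omega)\le\frac1{10}$ for every $\Omega$. As $\Omega\to\infty$, $\Pi f_i\to f_i$ uniformly, so the laws restricted to $C(D)^N$ converge weakly to $\mathbb P_i$. Total variation is lower semicontinuous under weak convergence, which completes the proof. ∎

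The remaining lower bounds use only two hypotheses.

**Proposition 3.3 (Cost of averaging and centering).**

*(a) If $S$ is monotone and $\mathcal K(S)<\infty$, there are $\varepsilon_0,c>0$, depending on $S,d,\beta$, such that for all $\sigma>0$ and $N\ge1$,*
$$N^*(\varepsilon_0,\sigma^2S)\ge c\sigma^2,\qquad\mathcal R_N(\sigma^2S)\ge c\min\{1,\sigma/\sqrt N\}.$$

*(b) For every $S$, $\mathcal R_N(S)\ge cN^{-1/2}$, with $c$ depending only on $d$.*

### 3.2. Upper bounds

Part (a) below uses the Kotlarski formula of [3]. It measures the noise by $\|S\|_\infty$ instead of by the supremum of its paths.

**Proposition 3.4 (Recovery).** *For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon,d,\beta,L$, such that the following hold.*

*(a) For every $S$, $N^*(\varepsilon,S)\le C_\varepsilon(1+\|S\|_\infty^2)$.*

*(b) If $S$ is monotone and $\mathcal I(S)=\infty$, then $N^*(\varepsilon,S)\le C_\varepsilon(1+\|S\|_\infty)$. Moreover, $\mathcal R_N(\sigma^2S)\le C(\sigma N^{-1/2}+N^{-\kappa/2})$, with $C$ independent of $\sigma$ and $N$.*

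*(c) If $S$ is monotone and $\mathcal K(S)=\infty$, then $y_n$ determines $T_{\zeta_n}f$ almost surely. Moreover, $N^*(\varepsilon,S)\le C_\varepsilon$ and $\mathcal R_N(S)\le CN^{-\kappa/2}$, with $C$ independent of $S$ and $N$.*

### 3.3. Sample complexity and model parameters

If $S$ is monotone and $\mathcal I(S)<\infty$, integrating over $r\le|\omega|\le2r$ gives $S(r)\ge cr^{-2\beta}$ for $r\ge1$. Hence $\mathcal K(S)<\infty$, and exactly one of the three cases below holds.

**Theorem 3.5 (Trichotomy).** *Let $S$ be monotone. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and all $\sigma\ge1$,*
$$N^*(\varepsilon,\sigma^2S)\asymp\begin{cases}\sigma^4,&\mathcal I(S)<\infty,\\ \sigma^2,&\mathcal I(S)=\infty\text{ and }\mathcal K(S)<\infty,\\ 1,&\mathcal K(S)=\infty.\end{cases}$$
*The implied constants depend only on $\varepsilon,S,d,\beta,L$.*

*Proof.* The upper bounds are Proposition 3.4. The first lower bound follows from Theorem 3.2, since $\mathcal I(\sigma^2S)=\sigma^{-4}\mathcal I(S)$. The second is Proposition 3.3(a), and the third is trivial. ∎

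Since $N^*$ is nondecreasing in $S$, the same orders hold for any density bounded above and below by multiples of a monotone one. Propositions 3.3 and 3.4 also give the following.

**Corollary 3.6 (Parametric rates).** *Let $S$ be monotone with $\mathcal I(S)=\infty$, and let $\beta>d+1$. Uniformly over $\sigma\ge1$ and $N\ge1$,*
$$\mathcal R_N(\sigma^2S)\asymp\begin{cases}\min\{1,\sigma/\sqrt N\},&\mathcal K(S)<\infty,\\ 1/\sqrt N,&\mathcal K(S)=\infty.\end{cases}$$

For comparison, the bound in [3, Theorem 3.6] is slower than $N^{-1/6}$ for every $\beta$.

The Matérn process with variance $\sigma^2$, lengthscale $\lambda$, and smoothness $\nu>0$ has spectral density
$$S_{\sigma,\lambda}(\omega)=c_{\nu,d}\,\sigma^2\lambda^d\,(2\nu+\lambda^2|\omega|^2)^{-\nu-d/2}.$$

**Corollary 3.7 (Variance and lengthscale).** *Fix $\nu>0$ and a sufficiently small $\varepsilon>0$. Uniformly over $\sigma>0$ and $0<\lambda\le1$,*
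$$N^*(\varepsilon,S_{\sigma,\lambda})\asymp\begin{cases}1+\sigma^4\lambda^{2d},&\beta>\nu+3d/4,\\ 1+\sigma^2\lambda^d,&\beta\le\nu+3d/4.\end{cases}$$
*For squared-exponential noise, $N^*\asymp1$ uniformly over all variances and lengthscales.*

*Proof.* We have $\|S_{\sigma,\lambda}\|_\infty\asymp\sigma^2\lambda^d$, and $\mathcal I(S_{\sigma,\lambda})<\infty$ exactly when $4\beta>4\nu+3d$. Proposition 3.4 gives the upper bounds. For the lower bounds, use $S_{\sigma,\lambda}\ge c\sigma^2\lambda^d\langle\omega\rangle^{-2\nu-d}$ and apply Theorem 3.5 to $\langle\omega\rangle^{-2\nu-d}$. For squared-exponential noise, $\log(S(0)/S(r))=\lambda^2r^2/2$, so Proposition 3.4(c) applies. ∎

**Remark 3.8.** For fixed $\sigma$, the sample complexity in both families stays bounded as $\lambda\to0$. Thus the requirement $N\gtrsim\log\lambda^{-d}$ in [3] can be removed. For Matérn noise, the Kotlarski estimator of Proposition 3.4(a) already achieves this.

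## 4. Extension for discretized observations

The last two regimes of Theorem 3.5 use observations at arbitrarily fine scales. We now show that, for Matérn noise with $\beta<\nu+3d/4$, the order $\sigma^2$ is reached at a resolution polynomial in $\sigma$.

For an integer $J\ge2$, suppose that each $y_n$ is observed only on $\Lambda:=J^{-1}\mathbb Z^d\cap D$. The shifts remain continuous, as in the sampling scheme of [3, Subsection 5.3]. Let $N_J^*$ be the resulting sample complexity at accuracy $\varepsilon$ for the noise $S_{\sigma,1}$.

**Theorem 4.1 (Recovery on a grid).** *Suppose that $\gamma:=4\nu+3d-4\beta>0$, and fix a sufficiently small $\varepsilon>0$. There are $c,C>0$ such that, for all $\sigma\ge1$ and $J\ge2$,*
$$N_J^*\ge c\,(\sigma^2+\sigma^4J^{-\gamma}).$$
*If in addition $J^{(d+\gamma)/2}\ge C\sigma^2\log J$, then*
$$N_J^*\le C\,(\sigma^2+\sigma^4J^{-\gamma}\log J).$$

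The proof is in Supplementary Material B. Its estimator aligns all observations jointly by exhaustive search, and is not computationally efficient.

**Remark 4.2.** Let $0<\gamma<d$. For $N_J^*$ to have order $\sigma^2$, the resolution $J\gtrsim\sigma^{2/\gamma}$ is necessary, and it is sufficient up to a logarithmic factor. If $J=\lceil\sigma^\theta\rceil$ with $\theta>4/(d+\gamma)$, then
$$N_J^*=\sigma^{\max\{2,\,4-\gamma\theta\}+o(1)}\qquad\text{as }\sigma\to\infty.$$
These exponents cover $[2,4d/(d+\gamma))$. Varying $\nu$ so that $\gamma\downarrow0$ produces every exponent in $(2,4)$.

## 5. Conclusions

For continuous observations and monotone noise spectra, the $\sigma^4$ sample size of [3] is optimal exactly when the spectral signal-to-noise ratio is square integrable. Otherwise the observations can be aligned exactly at any noise level, and the sample complexity drops to $\sigma^2$ or to a constant. The constant regime rests on extrapolating the noise, and we make no claim about its numerical stability.

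We have not determined the dependence on $\varepsilon$ in the $\sigma^4$ regime. On grids, the logarithm in Theorem 4.1, coarser resolutions, and efficient algorithms remain to be studied.

## A. Supplementary Materials for Sections 2 and 3

### A.1. Proof of Lemma 3.1

**Construction.** Let $M:=\lceil N^{1/d}\rceil$. For $k\in\mathbb Z^d$, set $U_k:=0$ if $|k|_\infty\le M$. Let the other $U_k$ be uniform on $[-\pi,\pi]$ and independent, apart from the constraint $U_{-k}=-U_k$. Fix an even Lipschitz function $b$ that equals $1$ on $Q$ and vanishes outside $(-1,1)^d$. For $R\ge1$, define
$$a(\omega):=\langle\omega/R\rangle^{-\beta},\qquad\theta(\omega):=\sum_kU_k\,b(\omega/R-k),\qquad G:=ae^{i\theta}.$$
The phase $\theta$ is odd. Hence $G(0)=1$, and the inverse Fourier transform $\check G$ is real and continuous.

Let $\Phi:=(2\pi)^{-d}\phi^{\rm ft}/\phi(0)$, a Schwartz function with integral one. Set
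$$\mathcal AG:=G*\Phi-(G*\Phi)(0)\,\phi^{\rm ft},\qquad g^{\rm ft}:=\phi^{\rm ft}+\mathcal AG.$$
Then $g$ is $\phi\check G/\phi(0)$ plus a real multiple of $\phi$. It therefore has the required support, and $g^{\rm ft}(0)=1$.

For real $m$ we have $\langle\omega-x\rangle^m\le\langle\omega\rangle^m\langle x\rangle^{|m|}$. Consequently, for any measurable $G'$,
$$|G'|\le\langle\cdot\rangle^m\quad\Longrightarrow\quad|\mathcal AG'|\le C_m\langle\cdot\rangle^m. \tag{A.1}$$

**Proof of (i).** Both $\theta$ and $\log a$ are $(C/R)$-Lipschitz, with $C$ independent of $R$. Thus
$$|G(\omega-x)-G(\omega)|\le CR^{-1}|x|\langle x\rangle^\beta a(\omega).$$
Integrating against $|\Phi|$ gives $|G*\Phi-G|\le Ca/R$. In particular, $|1-(G*\Phi)(0)|\le C/R$. Since $|\phi^{\rm ft}|\le Ca$, we obtain $|g^{\rm ft}-G|\le Ca/R$. Fix $R$ so that $C/R\le0.05$. From now on, constants may depend on $R$.

**Proof of (ii).** Let $\bar G:=\mathbb EG$. If $|\omega|_\infty\le RM$, then $\theta(\omega)=0$ and $G(\omega)=\bar G(\omega)$.

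If $|\omega|_\infty>R(M+\frac12)$, let $k$ be a lattice point nearest to $\omega/R$. Then $|k|_\infty>M$, $b(\omega/R-k)=1$, and $b(\omega/R+k)=0$. So $\theta(\omega)$ is $U_k$ plus an independent variable, and $\bar G(\omega)=0$.

These two facts give
$$|\bar G|\le C\langle\omega\rangle^{-\beta},\qquad|\bar G|\le CN\langle\omega\rangle^{-\beta-d},\qquad|G-\bar G|\le CN^{-1}\langle\omega\rangle^{d-\beta}.$$
Apply (A.1) to each bound, and use that $\phi^{\rm ft}$ is a Schwartz function.

**Proof of (iii).** Changing one pair $(U_k,U_{-k})$ changes $G$ only on $\pm Rk+[-R,R]^d$, and by at most $C\langle Rk\rangle^{-\beta}$. Put $m:=\beta+d+1$. The resulting change in $g^{\rm ft}(\omega)$ is at most
$$C\langle Rk\rangle^{-\beta}\Big(\sum_\pm\langle\omega\pm Rk\rangle^{-m}+\langle Rk\rangle^{-m}\langle\omega\rangle^{-m}\Big)\le C\langle\omega\rangle^{-\beta}w_k(\omega),$$
where $w_k:=\sum_\pm\langle\omega\pm Rk\rangle^{-d-1}$.

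Let $X$ be the centered variable in the exponent in (iii). It changes by at most $c_k:=C\int|u|w_k$. Since $\int w_k\le C$ and $\sum_kw_k\le C$, Cauchy–Schwarz gives $\sum_kc_k^2\le C\|u\|_2^2$.

The bounded differences inequality [13] states that $\mathbb Ee^X\le\exp(\frac18\sum_kc_k^2)$. It extends to countably many independent variables by martingale convergence, because $X$ is bounded. ∎

### A.2. Proof of Theorem 2.3(b)

Draw $f=g$ from Lemma 3.1 and take $p=\phi$. Let $\mathbb P_z$ be the law of the data given $(\zeta_n)=z$, and let $\mathbb Q$ be the law of pure noise.

With the truncation used in Theorem 3.2, the second moment of the likelihood ratio is $\mathbb E\exp(N(g,g'))$. Split $(g,g')=(\bar g,g')+(g-\bar g,g')$. Estimate (3.2) and Lemma 3.1(iii) bound the second moment by
$$\exp\big(CN\sqrt{N\mathcal I}+CN^2\mathcal I\big),$$
uniformly in $\Omega$. The $\chi^2$-divergence is lower semicontinuous under weak convergence. Hence $\mathbb P_z\ll\mathbb Q$ for every $z$.

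Suppose that $\hat\Delta$ were exact. By Fubini's theorem, $\mathbb P_z(\hat\Delta=z_2-z_1)=1$ for $\phi^{\otimes N}$-almost every $z$. The law of $\hat\Delta$ under $\mathbb Q$ would then have uncountably many atoms, which is impossible. ∎

### A.3. Proof of Proposition 3.3

Fix one realization $g$ from Lemma 3.1.

**(a)** We use the following theorem of Paley and Wiener [9, Section IV.D]. Let $W\ge1$ be even and nondecreasing on $[0,\infty)$, with $\int_1^\infty x^{-2}\log W(x)\,dx<\infty$. Then there is a nonzero $w_1$, supported in an arbitrarily short interval about $0$, such that $|w_1^{\rm ft}|\le1/W$. Taking a real or imaginary part, we may assume that $w_1$ is real.

Apply this with
$$W(x):=\langle\sqrt d\,x\rangle^{\beta+1}\,S(0)/S(\sqrt d\,|x|),$$
and set $w(t):=\frac12\partial_1\prod_iw_1(t_i)$. Then $w$ is nonzero, continuous, and supported in $Q$. It satisfies
$$w^{\rm ft}(0)=0,\qquad|w^{\rm ft}(\omega)|\le\tfrac12\langle\omega\rangle^{-\beta}S(\omega)/S(0).$$
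Thus $\|w\|_S<\infty$, and $g+xw\in\mathcal F$ for $0\le x\le1$.

Use the shift density $\phi$ for both $g$ and $g+xw$. Even if the shifts are revealed, the Kullback–Leibler divergence between the two data laws is at most $Nx^2\|w\|_S^2/(2\sigma^2)$. Le Cam's two-point bound gives the first claim with $x=1$ and $\varepsilon_0=\|w\|_\infty/3$. It gives the second with $x=\min\{1,\sigma/(\sqrt N\|w\|_S)\}$.

**(b)** Let $q(z):=\phi(z)(1+N^{-1/2}z_1)$. This is a density, and its mean $u$ satisfies $cN^{-1/2}\le|u|\le\frac18$. The pairs $(g,\phi)$ and $(T_ug,T_{-u}q)$ belong to $\mathcal F\times\mathcal P$.

They generate noisy translates of $g$, with translation laws $\phi$ and $q$ respectively. The divergence between the data laws is therefore at most $N\chi^2(q\|\phi)\le\frac1{64}$. Finally, $\int t\,(T_ug-g)\,dt=u$, so $\|T_ug-g\|_\infty\ge c|u|$. Le Cam's bound completes the proof. ∎

### A.4. Proof of Proposition 3.4

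We use two standard facts. First,
$$\operatorname{Var}\int u\eta\le\|S\|_\infty\|u\|_2^2.$$
Second, let $\xi$ be a smooth random function on a fixed cube. Suppose that its derivatives up to a sufficiently high fixed order have pointwise second moments at most $v$. Then Sobolev embedding gives
$$\mathbb E\|\xi\|_{C^1}\le C\sqrt v. \tag{A.2}$$

**(a)** Put $\Psi(\omega_1,\omega_2):=f^{\rm ft}(\omega_1)\overline{f^{\rm ft}(\omega_2)}\,p^{\rm ft}(\omega_1-\omega_2)$. By [3, Theorem 2.1],
$$f^{\rm ft}(\omega)=\exp\int_0^1\frac{\nabla_1\Psi(x\omega,x\omega)\cdot\omega}{\Psi(x\omega,x\omega)}\,dx. \tag{A.3}$$
Choose a cube $\mathcal C$ centered at the origin such that $\int_{\mathcal C^c}L\langle\omega\rangle^{-\beta}\le\varepsilon/2$. With transforms taken over $D$, set
$$\hat\Psi(\omega_1,\omega_2):=\frac1N\sum_ny_n^{\rm ft}(\omega_1)\overline{y_n^{\rm ft}(\omega_2)}-\mathbb E\,\eta^{\rm ft}(\omega_1)\overline{\eta^{\rm ft}(\omega_2)}.$$
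Each derivative of $y_n^{\rm ft}$ is a bounded variable plus a Gaussian of variance at most $2^d\|S\|_\infty$. So each derivative of $\hat\Psi-\Psi$ is centered, with variance at most $C(1+\|S\|_\infty)^2/N$. By (A.2),
$$\mathbb E\|\hat\Psi-\Psi\|_{C^1(\mathcal C\times\mathcal C)}\le C_\varepsilon(1+\|S\|_\infty)/\sqrt N.$$

For $\omega\in\mathcal C$, the denominator in (A.3) is bounded below and the numerator is bounded, uniformly over $\mathcal F\times\mathcal P$. Substitute $\hat\Psi$ into (A.3) and invert the Fourier transform over $\mathcal C$. The error is at most $\varepsilon$ whenever the above $C^1$ norm is below a constant $c_\varepsilon$. Markov's inequality proves (a).

**(b)** By Theorem 2.3(a), the values $z_n:=\zeta_n-\bar\zeta$ are known. Set
$$\hat f:=\frac1N\sum_nT_{-z_n}\big[\phi_\tau*(y_n\mathbf 1_D)\big]=T_{\bar\zeta}(\phi_\tau*f)+\xi.$$
Given the shifts, the derivatives of $\xi$ up to any fixed order have variance at most $C_\tau\|S\|_\infty/N$. By (2.1) and (A.2),
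$$\mathbb E\|\hat f-f\|_\infty\le C(\tau^\kappa+N^{-\kappa/2})+C_\tau\sqrt{\|S\|_\infty/N}.$$
Choosing $\tau$ and then $N$ proves the first claim.

For the second claim, let $P$ be the nearest-point projection onto $D$. Since $T_{\zeta_n}f$ vanishes outside the interior of $D$,
$$\frac1N\sum_ny_n\big(P(t+z_n)\big)=f(t-\bar\zeta)+\xi'(t).$$
Given the shifts, $\xi'$ is centered and Gaussian, with variance at most $C\sigma^2/N$. The map $P$ is $1$-Lipschitz, so Assumption 2.2 yields
$$\mathbb E|\xi'(t)-\xi'(t')|^2\le C\sigma^2N^{-1}|t-t'|^{\min\{1,\delta/2\}}.$$
Dudley's entropy bound gives $\mathbb E\|\xi'\|_\infty\le C\sigma/\sqrt N$. Now apply (2.1).

**(c)** We use Beurling's theorem [9, Section VII.A]. It states that a finite complex measure $\mu$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and
$$\int_0^\infty\log\frac1{|\mu|([x,\infty))}\,\frac{dx}{1+x^2}=\infty.$$

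Let $O$ be a nonempty open set. Suppose that $X$ lies in the closed linear span of $\eta$ and is orthogonal to $\eta(t)$ for all $t\in O$. By the spectral representation,
$$u(t):=\mathbb E\,X\eta(t)=\int e^{i\omega\cdot t}\varphi(\omega)S(\omega)\,d\omega,\qquad\text{where }\int|\varphi|^2S<\infty.$$
Choose $\vartheta>0$ such that $S^{1-\vartheta}$ is integrable. Cauchy–Schwarz and monotonicity give
$$\int_{|\omega|\ge x}|\varphi|S\le C\,S(x)^{\vartheta/2}.$$
Fix $t_0\in O$ and a unit vector $e$. Since $\mathcal K(S)=\infty$, Beurling's theorem applies to the image of $e^{i\omega\cdot t_0}\varphi S\,d\omega$ under $\omega\mapsto\omega\cdot e$. Hence $u$ vanishes on every line through $t_0$, and so $X=0$.

Each $\eta(t)$ is therefore an almost sure limit of deterministic finite linear combinations of values of $\eta$ on $O$. Take $O_k:=\operatorname{int}D\setminus D_{1/k}$ and rational $t$, and apply these combinations to $y_n$. Almost surely, $T_{\zeta_n}f$ vanishes on $O_k$ for all large $k$. Letting $k\to\infty$ thus recovers $\eta_n$, and hence $T_{\zeta_n}f$.

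Since $\int t\,T_{\zeta_n}f=\zeta_n+\int tf$, we also recover $\zeta_n-\bar\zeta$, and therefore $T_{\bar\zeta}f$. By (2.1), this estimator has expected error at most $CN^{-\kappa/2}$. ∎

## B. Supplementary Materials for Section 4

*Proof of Theorem 4.1.* Put $\alpha:=\nu+d/2$, so that $\gamma=4\alpha+d-4\beta$. Write $S=S_{\sigma,1}$ and $\mathcal C:=[-\pi J,\pi J]^d$. The law of the noise on the lattice depends only on the periodization $S^{\rm per}:=\sum_{k\in\mathbb Z^d}S(\cdot+2\pi Jk)$. On $\mathcal C$ we have $S^{\rm per}\asymp\sigma^2\langle\omega\rangle^{-2\alpha}$.

**(I) Lower bound.** Let
$$S':=c\,\sigma^2\big(\langle\omega\rangle^{-2\alpha}+J^{-2\alpha}\langle\omega/J\rangle^{-\beta}\big).$$
Since $\beta>d$, this density satisfies Assumption 2.2, and $(S')^{\rm per}\le S^{\rm per}$ for small $c$. Grid data with noise $S$ can therefore be simulated from continuous data with noise $S'$. Moreover,
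$$\mathcal I(S')\le\frac C{\sigma^4}\Big(\int_{|\omega|\le J}\langle\omega\rangle^{4\alpha-4\beta}+J^{4\alpha-2\beta}\int_{|\omega|>J}|\omega|^{-2\beta}\Big)\le\frac{CJ^\gamma}{\sigma^4}.$$
Theorem 3.2 gives $N_J^*\ge c\sigma^4J^{-\gamma}$. Proposition 3.3(a) gives $N_J^*\ge c\sigma^2$.

**(II) The estimator.** Simulate independent copies $\eta_n'$ of the noise and set $y_n^\pm:=y_n\pm\eta_n'$. This standard splitting device (see, e.g., [11]) produces two samples with the same shifts and independent noises of density $2S$. We align with $y^+$ and average with $y^-$.

Let $q$ be a large integer depending on $\varepsilon$, and put $K:=J/q$. By enlarging the constant in the theorem, we may assume $J\ge q^2$. Below, constants without a subscript do not depend on $q$.

Fix an integer $m$ with $2m\ge\max\{\alpha,\beta\}$, and define
$$h^{\rm ft}(\omega):=\Big(\sum_i\sin^2\frac{\omega_i}{2K}\Big)^m\phi^{\rm ft}(\omega/K).$$
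The filter $h$ is real, even, smooth, and supported in the ball of radius $r:=(m+1)/K$. The first factor of $h^{\rm ft}$ is $2\pi J$-periodic and at most $C\min\{1,|\omega|/K\}^{2m}$. Set
$$Y_n(t):=\mathbf 1_{D_r}(t)\,J^{-d}\sum_{x\in\Lambda}h(t-x)y_n^+(x),\qquad\hat z\in\operatorname*{arg\,max}_{z\in\Lambda^N}\Big\|\frac1N\sum_nT_{-z_n}Y_n\Big\|_2^2.$$
Write $Y_n=F_n+Z_n$ for the signal and noise parts.

**(III) The signal part.** Let $F:=h*f$. Scaling and Assumption 2.1 give
$$\|F\|_2^2\asymp K^{d-2\beta},\qquad\|\nabla F\|_2\le CK\|F\|_2,\qquad|F^{\rm ft}|\ge cK^{-\beta}\ \text{ on }\{K/2\le|\omega|\le K\}. \tag{B.1}$$
Let $\tilde F_n$ denote $F_n$ without the factor $\mathbf 1_{D_r}$. By Poisson summation,
$$\big|(\tilde F_n-T_{\zeta_n}F)^{\rm ft}(\omega)\big|\le L|h^{\rm ft}(\omega)|\sum_{k\ne0}\langle\omega+2\pi Jk\rangle^{-\beta}.$$
On $\mathcal C$, this is at most $CJ^{-\beta}|\phi^{\rm ft}(\omega/K)|$. Off $\mathcal C$, periodicity and $2m\ge\beta$ bound it by $CK^{-\beta}|\phi^{\rm ft}(\omega/K)|$. Integrating gives $\|\tilde F_n-T_{\zeta_n}F\|_2\le C\|F\|_2/q$. In particular, $\|F_n\|_2\le C\|F\|_2$.

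We have $F_n=\tilde F_n$ unless $|\zeta_n|_\infty>\frac12-2r$. Since $p\le L$, this event has probability at most $C/q$. By Markov's inequality, with probability at least $0.95$,
$$\frac1N\sum_n\|F_n-T_{\zeta_n}F\|_2\le C\|F\|_2/q. \tag{B.2}$$

**(IV) The noise part.** The covariance operator $\Gamma$ of $Z_n$ has rank at most $|\Lambda|\le(3J)^d$. For $u$ supported in $D_r$, Poisson summation and Cauchy–Schwarz give
$$\operatorname{Var}\int uZ_n=\frac2{(2\pi)^d}\int_{\mathcal C}S^{\rm per}\Big|\sum_k(h^{\rm ft}u^{\rm ft})(\omega+2\pi Jk)\Big|^2d\omega\le C\sigma^2K^{-2\alpha}\|u\|_2^2.$$
Here we used $\sum_k|h^{\rm ft}(\omega+2\pi Jk)|^2\le C\min\{1,|\omega|/K\}^{4m}$ and $2m\ge\alpha$. Thus
$$\rho:=\|\Gamma\|_{\rm op}/\|F\|_2^2\le C_q\,\sigma^2J^{-(d+\gamma)/2}.$$

Let $\bar F_z$ and $\bar Z_z$ be the averages of $T_{-z_n}F_n$ and $T_{-z_n}Z_n$. The covariance $\Gamma_z$ of $\bar Z_z$ has trace $\operatorname{tr}\Gamma/N$, which does not depend on $z$. It also satisfies
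$$\|\Gamma_z\|_{\rm op}\le\|\Gamma\|_{\rm op}/N,\qquad\|\Gamma_z\|_{\rm HS}\le(3J)^{d/2}\|\Gamma\|_{\rm op}/N.$$
By [10, Lemma 1], with probability at least $1-2e^{-x}$,
$$\big|\|\bar Z_z\|_2^2-\operatorname{tr}\Gamma_z\big|\le2\|\Gamma_z\|_{\rm HS}\sqrt x+2\|\Gamma_z\|_{\rm op}\,x.$$
Given the shifts, $\int\bar F_z\bar Z_z$ is a centered Gaussian with variance at most $C\|F\|_2^2\|\Gamma\|_{\rm op}/N$. Take $x=CN\log J$ and a union bound over $\Lambda^N$. With probability at least $0.95$, for all $z$,
$$\Big|\|\bar F_z+\bar Z_z\|_2^2-\frac{\operatorname{tr}\Gamma}N-\|\bar F_z\|_2^2\Big|\le C\|F\|_2^2\Big(\sqrt{\rho\log J}+\rho\log J+\rho\sqrt{\frac{J^d\log J}N}\Big). \tag{B.3}$$
The right side is at most $\|F\|_2^2/q$ provided that $J^{(d+\gamma)/2}\ge C_q\sigma^2\log J$ and $N\ge C_q\sigma^4J^{-\gamma}\log J$.

**(V) Accuracy of the alignment.** Let $e_n:=\zeta_n-\hat z_n$, with mean $\bar e$. Compare $\hat z$ with the vector of grid points nearest to the $\zeta_n$. Then (B.1)–(B.3) give
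$$\Big\|\frac1N\sum_nT_{e_n}F\Big\|_2^2\ge(1-C/q)\|F\|_2^2.$$
By Plancherel's identity, this is equivalent to
$$\frac1{N^2}\sum_{n,n'}\int|F^{\rm ft}|^2\big(1-\cos(\omega\cdot(e_n-e_{n'}))\big)d\omega\le\frac Cq\int|F^{\rm ft}|^2.$$
The average of $1-\cos(\omega\cdot u)$ over $K/2\le|\omega|\le K$ is at least $c\min\{1,K^2|u|^2\}$. This is at least $c'|u|^2$ for $|u|\le3\sqrt d$. Using (B.1), we conclude that
$$\frac1N\sum_n|e_n-\bar e|^2\le C/q.$$

**(VI) Averaging.** Put $\tilde z_n:=\hat z_n-N^{-1}\sum_{n'}\hat z_{n'}$, so that $\zeta_n-\tilde z_n=e_n-\bar e+\bar\zeta$. Define
$$\hat f(t):=\frac1N\sum_nJ^{-d}\sum_{x\in\Lambda}\phi_\tau(t+\tilde z_n-x)\,y_n^-(x).$$
The inner sums are Riemann sums. On the events above, (2.1) shows that the signal part of $\hat f$ differs from $f$ by at most
$$C\big(\tau^\kappa+q^{-\kappa/2}+|\bar\zeta|^\kappa\big)+C_\tau J^{-\kappa}.$$
The noise in $y^-$ is independent of $\tilde z$, and
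$$\operatorname{Var}\Big(J^{-d}\sum_{x\in\Lambda}u(x)\eta(x)\Big)\le\|S^{\rm per}\|_\infty J^{-d}\sum_{x\in\Lambda}u(x)^2\le C\sigma^2\|u\|_\infty^2.$$
By (A.2), the noise part of $\hat f$ has expected supremum at most $C_\tau\sigma/\sqrt N$.

Choose $\tau$ small, then $q$ large, and finally the constant $C$ of the theorem large. The last choice makes both $J$ and $N/\sigma^2$ as large as required. Markov's inequality then gives $\|\hat f-f\|_\infty\le\varepsilon$ with probability at least $\frac34$. ∎
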